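# Trading Off Regret and Backlog in Online Convex Optimization with Queue Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In many resource allocation problems, unfinished work is carried forward while idle capacity is lost. Yuan's thesis singles out this queue constraint and controls it through the clipped violation, against comparators that are feasible in most rounds. We determine how far that guarantee can be extended when the comparator may also use the queue.

Suppose the comparator has path length at most $V$ and backlog at most $B\ge1$, and the learner has a buffer of size $Q$. Under Slater's condition, we prove that the dimension-free minimax regret is
$$\Theta\Big(\sqrt{T(1+V)}+\frac{B^{4/3}T^{2/3}(1+V)^{1/3}}{Q}\Big)$$
for $20B\le Q\le\frac1{200}(B^2T/(1+V))^{1/3}$. Against a fixed comparator with constant backlog, every constant buffer therefore forces regret $\Omega(T^{2/3})$. A buffer of order $T^{1/6}$ is necessary and sufficient for regret $O(\sqrt T)$.

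The lower bound uses linear functions, and holds even if each round is shown to the learner before it acts. The matching algorithm chooses the Lagrange multiplier of a block of rounds after the block has been played. It also settles the case of comparators that satisfy a budget on every window of length $W$. There the minimax regret is $\Theta(\sqrt T+W)$, whereas existing methods give $\sqrt{WT}$.

## 1 Introduction

### 1.1 Why Queue Constraints?

A server receives jobs, does some work, and stores the rest. Its operator wants a low cost and has only a finite buffer. In Online Convex Optimization (OCO), this is modeled by a loss $f_t(\theta_t)$ and a net arrival of work $g_t(\theta_t)$, where $\theta_t$ is the action in round $t$.

Yuan [1, Section 5.5] distinguishes three ways of accumulating the constraint:

1. the **sum** $\sum_t g_t(\theta_t)$, which suits a budget;
2. the **queue** $Q_t=[Q_{t-1}+g_t(\theta_t)]_+$, which suits job scheduling;
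3. the **clipped sum** $\sum_t[g_t(\theta_t)]_+$, which suits failure counts.

The thesis observes that the first is a poor substitute for the second. It then bounds the third, which dominates both. Against comparators with path length $V$ and $M$ infeasible rounds, it obtains regret $O(\sqrt{T(1+V+M)})$.

### 1.2 Motivation

A good scheduler may let its queue grow in half of all rounds and still never hold more than one job. For such a comparator $M=T/2$, and the bound above says nothing. It is natural to ask whether the guarantee survives when we limit the comparator's backlog instead of its number of infeasible rounds.

Our main results are the following.

1. We prove a lower bound on the regret of every learner with a given buffer (Theorem 1).
2. We give an algorithm that matches it up to a constant factor, using one gradient of each function per round (Theorem 2 and Corollary 1).
3. Without Slater's condition, we find the smallest backlog compatible with $O(\sqrt T)$ static regret, up to one logarithm (Theorem 3).
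4. We find the minimax regret against the window comparators of [10] (Theorem 4).

In particular, the three constraint types of [1] have three different minimax rates. Against a fixed comparator with backlog at most one, and under Slater's condition, they are:

| Requirement on the learner | Minimax regret |
|---|---|
| Sum at most $0$ | $\Theta(\sqrt T)$ |
| Queue always at most $Q$, where $Q\ge20$ | $\Theta(\sqrt T+T^{2/3}/Q)$ |
| Clipped sum $o(T)$ | $\Theta(T)$ |

### 1.3 Organization

Section 2 reviews related work, and Section 3 states the problem. Section 4 proves the lower bounds. Section 5 presents the algorithm, and Section 6 extends it to windows. Section 7 compares the bounds with earlier ones.

### 1.4 Notation

We write $[x]_+=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$, the projection onto $\mathcal S$ is $\Pi_{\mathcal S}$, and the standard basis is $e_0,e_1,\dots$. Asymptotic notation hides only absolute constants.

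## 2 Related Work

### 2.1 OCO with Long-term Constraints

Mahdavi, Jin and Yang [2] bounded the sum of a fixed constraint, and Yuan and Lamperski [3] bounded its clipped sum. For adversarial constraints, Mannor, Tsitsiklis and Yu [4] showed that one cannot compete with every action that is feasible on average over the horizon. Most later work on adversarial constraints therefore requires the comparator to be feasible in every round.

For that comparator, Neely and Yu [5] obtained $O(\sqrt T)$ regret and violation under Slater's condition. Sinha and Vaze [6] removed the condition with an exponential penalty, obtaining clipped violation $O(\sqrt T\log T)$. Their method was extended in [7] to a total budget on nonnegative consumption. Recent work treats stochastic constraints without Slater's condition [8] and noisy constraint values [9].

### 2.2 Comparators That Use the Queue

Liakopoulos et al. [10] proposed comparators that are feasible on every window of length $W$; see also [11]. For a parameter $U\in[W,T)$, they obtained regret $O(\sqrt T+WT/U)$ and summed violation $O(\sqrt{UT})$.

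Liang and Modiano [12] considered both windows and bounded peak backlog in a network control model. They proved an $\Omega(W)$ lower bound on regret plus queue length. The usual guarantee of drift-plus-penalty methods is an excess cost per round inversely proportional to the backlog [13].

Our proofs use several known ideas. The lower bound builds on the spend-or-save dilemma of [4], and introduces new coordinates over time as in classical oracle lower bounds [14]. The upper bound uses a potential argument of the kind found in [15] and the telescoping of [16]. The doubling in Theorem 3 is a discrete version of the exponential penalty of [6]. To our knowledge, the rates and the delayed choice of multiplier in Lemma 2 are new.

## 3 Problem Formulation

Let $\mathcal S$ be a compact convex subset of the unit ball of $\mathbb R^n$. The functions $f_t,g_t$ are convex and $1$-Lipschitz on $\mathcal S$, with $|g_t|\le1$. After playing $\theta_t\in\mathcal S$, the learner observes $g_t(\theta_t)$ and subgradients
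$$a_t\in\partial f_t(\theta_t),\qquad b_t\in\partial g_t(\theta_t),\qquad \|a_t\|,\|b_t\|\le1 .$$

Put $Y_t=\sum_{s\le t}g_s(\theta_s)$ and $Q_0=0$. Unrolling the queue recursion gives
$$Q_t=\max_{0\le r\le t}(Y_t-Y_r). \tag{1}$$

The class $\mathcal C(V,B,M)$ consists of the sequences $z_1,\dots,z_T\in\mathcal S$ for which there are numbers $o_t\ge0$ with
$$\sum_{t=2}^T\|z_t-z_{t-1}\|\le V,\qquad \sum_{t=1}^To_t\le M,\qquad \sum_{t=r}^s\big(g_t(z_t)-o_t\big)\le B\quad\text{for all }r\le s. \tag{2}$$
Thus the comparator has a buffer of size $B$ and may discard $M$ units of work. The comparators of [1] with $M$ infeasible rounds lie in $\mathcal C(V,0,M)$. The dynamic regret is
$$\mathcal R_d=\sup_{z\in\mathcal C(V,B,M)}\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z_t)\big).$$

The learner knows $T\ge2$ and $V,B,M\ge0$. Define
$$\tau=\frac{T}{1+V},\qquad \kappa=(B^2\tau)^{1/3},\qquad\text{so that}\qquad (1+V)\kappa^2=B^{4/3}T^{2/3}(1+V)^{1/3}.$$
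We assume $\tau\ge\max\{1,B\}$ and $M\le T$. In particular, $\kappa\ge B$.

*Slater's condition with margin $\xi\in(0,1]$* means that the learner knows a point $\theta^\circ\in\mathcal S$ with $g_t(\theta^\circ)\le-\xi$ for all $t$. The bounds in [1] do not depend on the dimension, so our minimax statements take the worst case over $n$ and $\mathcal S$.

## 4 A Lower Bound

### 4.1 Queue and Sum Cases

**Theorem 1.** *Let $B\ge1$, $\kappa\ge2B$ and $M=0$. Let $\mathcal S$ be the unit ball in dimension $n\ge1+\kappa^2/(3B^2)$. For each statement below there is a distribution over sequences of linear functions $f_t,g_t$, satisfying Slater's condition with $\xi=1/2$, under which the statement holds for every randomized learner. The learner may even see $f_t$ and $g_t$ before choosing $\theta_t$.*

*(a) Fix $Q\in[B,\kappa/200]$. If $\mathbb E Q_t\le Q$ for all $t$, then*
$$\mathbb E\mathcal R_d\ge\frac{(1+V)\kappa^2}{40000\,Q}.$$

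*(b) $\mathbb E\mathcal R_d+\mathbb E[Y_T]_+\ge\kappa/210$.*

The instance is a market in which the learner is paid a random price for each unit of work it adds to the queue. The price is almost a martingale, so the learner earns almost nothing. The comparator is chosen in hindsight, and each of its coordinates records whether to hold work across one price change.

This explains the exponents when $V=0$. A unit vector can have $N$ coordinates of size $N^{-1/2}$. Each acts for $T/N$ rounds and moves the queue by about $TN^{-3/2}$, which equals $B$ when $N=(T/B)^{2/3}$. With price steps of order $B/Q$, the comparator earns about $NB^2/Q$.

Before proving the theorem, we describe the prices. Fix integers $N,m\ge1$ and $\varepsilon\in[0,1/2]$, and let $p_1=1/2$. With probability $\varepsilon$, the next price $p_{j+1}$ is reset to $1/2$. Otherwise it equals $p_j$ if $p_j\in\{0,1\}$, and equals $p_j\pm\frac1{2m}$ with a fair random sign if not. All prices lie in $[0,1]$.

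**Lemma 1.** *Suppose $m^2\ge2\min\{N,1/\varepsilon\}$, where $1/0=\infty$. For $1\le j\le N$,*
$$\mathbb E[p_j-p_{j+1}\mid p_1,\dots,p_j]=\varepsilon\big(p_j-\tfrac12\big),\qquad \mathbb E[p_j-p_{j+1}]_+\ge\frac1{16m}.$$

*Proof.* The first identity follows from the definition. Let $v_j=\mathbb E(p_j-\frac12)^2$. Then $v_1=0$ and $v_{j+1}\le(1-\varepsilon)(v_j+\frac1{4m^2})$, so
$$v_j\le\frac{\min\{N,1/\varepsilon\}}{4m^2}\le\frac18 .$$
Hence $\Pr(p_j\in\{0,1\})\le4v_j\le1/2$. A downward step of size $\frac1{2m}$ therefore has probability at least $\frac12(1-\varepsilon)\frac12\ge\frac18$. ∎

**Proof of Theorem 1:**

*The instance.* Set
$$d=\Big\lfloor\frac{\kappa^2}{3B^2}\Big\rfloor,\qquad \ell=\lceil2B\sqrt d\,\rceil,\qquad P=1+\lfloor V/2\rfloor,\qquad N=Pd .$$
Since $\kappa\ge2B$, we have $d\ge1$ and $d\ge\kappa^2/(6B^2)$. Also $(1+V)/3\le P\le1+V$. Consequently
$$NB^2\ge(1+V)\kappa^2/18. \tag{3}$$
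Since $B\ge1$, we have $d\ell\le3Bd^{3/2}\le\tau$, and so $N\ell\le T$.

Divide the first $N\ell$ rounds into $N$ epochs of length $\ell$. Group these into $P$ phases of $d$ consecutive epochs. Let $i(j)\in\{1,\dots,d\}$ be the position of epoch $j$ in its phase. During epoch $j$, use
$$g_t(\theta)=\tfrac12\langle e_0+e_{i(j)},\theta\rangle,\qquad f_t=-p_jg_t .$$
The remaining rounds, if any, form epoch $N+1$. In it, $g_t(\theta)=\frac12\langle e_0,\theta\rangle$ and $f_t=-p_{N+1}g_t$. Slater's condition holds with $\theta^\circ=-e_0$.

*The comparator's reward.* Put $s_0=0$ and $s_j=B\,\mathbf 1\{p_{j+1}<p_j\}$ for $1\le j\le N$. Throughout a phase, let
$$z_t=\sum_{j\text{ in the phase}}\frac{2(s_j-s_{j-1})}{\ell}\,e_{i(j)},$$
and keep the last value during epoch $N+1$. Then $\|z_t\|^2\le4dB^2/\ell^2\le1$, and the path length is at most $2(P-1)\le V$.

In epoch $j\le N$ we have $g_t(z_t)=(s_j-s_{j-1})/\ell$, and afterwards $g_t(z_t)=0$. All partial sums of $g_t(z_t)$ thus lie in $[0,B]$, so $z\in\mathcal C(V,B,0)$. Summation by parts gives
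$$-\sum_tf_t(z_t)=s_Np_{N+1}+\sum_{j=1}^Ns_j(p_j-p_{j+1})\ge B\sum_{j=1}^N[p_j-p_{j+1}]_+ . \tag{4}$$

*The learner's reward.* Let $y_j$ be the sum of $g_t(\theta_t)$ over epoch $j$. Let $X_j$ be the value at the end of epoch $j$ of $Q_t$ in part (a), and of $Y_t$ in part (b). In both cases $X_0=0$ and $y_j\le X_j-X_{j-1}$. Since prices are nonnegative,
$$-\sum_tf_t(\theta_t)=\sum_{j=1}^{N+1}p_jy_j\le p_{N+1}X_{N+1}+\sum_{j=1}^NX_j(p_j-p_{j+1}). \tag{5}$$

The variable $X_j$ depends only on $p_1,\dots,p_j$ and the learner's own randomness. Whenever Lemma 1 applies, (4) and (5) therefore give
$$\mathbb E\mathcal R_d\ge\frac{NB}{16m}-\varepsilon\sum_{j=1}^N\mathbb E\big[X_j(p_j-\tfrac12)\big]-\mathbb E[X_{N+1}]_+ . \tag{6}$$

*Part (a).* Take $m=\lceil32Q/B\rceil\le33Q/B$ and $\varepsilon=2/m^2$. Here $X_j\ge0$ and $\mathbb EX_j\le Q$. By (6) and (3),
$$\mathbb E\mathcal R_d\ge\frac{NB}{16m}-\frac{NQ}{m^2}-Q\ge\frac{NB}{32m}-Q\ge\frac{(1+V)\kappa^2}{19008\,Q}-Q .$$
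The claim follows because $Q\le\kappa^2/(40000\,Q)$.

*Part (b).* Take $\varepsilon=0$ and $m=\lceil\sqrt{2N}\,\rceil\le3\sqrt N$. By (6) and (3),
$$\mathbb E\mathcal R_d+\mathbb E[Y_T]_+\ge B\sqrt N/48\ge\kappa/210. \qquad ∎$$

### 4.2 The Remaining Terms

The other lower bounds we need are elementary. For $1\le W\le T$, let $\Theta_W$ be the set of $u\in\mathcal S$ for which $g_t(u)$ sums to at most $0$ over every $W$ consecutive rounds. Let $\mathcal R_W$ be the regret against the best fixed point of $\Theta_W$. Part (iii) below is the counterpart of the bounds in [4, 12], and parts (iv) and (v) are known [6, 17].

**Proposition 1.** *Each of the following holds for every learner on a suitable, possibly random, instance. All instances except that of (iv) satisfy Slater's condition with $\xi=1/2$.*

- *(i) Against $\mathcal C(0,0,M)$, we have $\mathcal R_d+Y_T\ge\lfloor M\rfloor/2$.*
- *(ii) Against $\mathcal C(0,1,0)$, we have $\mathcal R_d+\sum_t[g_t(\theta_t)]_+\ge T/4$.*
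- *(iii) $\mathbb E\mathcal R_W+\mathbb E[Y_T]_+\ge\lfloor W/2\rfloor/8$.*
- *(iv) $\mathbb EY_T\ge\sqrt T/2$, although some fixed action is feasible in every round.*
- *(v) Against $\mathcal C(V,0,0)$, we have $\mathbb E\mathcal R_d=\Omega(\sqrt{T(1+V)})$.*

*Proof.* Let $\mathcal S$ be a unit ball. In (i)–(iii), take $g_t(\theta)=\frac12\langle e_0+\sigma_te_1,\theta\rangle$ and $f_t=-p_tg_t$.

(i) Let $p_t=1$ and $\sigma_t=\mathbf 1\{t\le M\}$. The action $e_1$ earns $\lfloor M\rfloor/2$, and the learner earns $Y_T$.

(ii) Let $(\sigma_t,p_t)$ be $(1,1)$ in odd rounds and $(-1,0)$ in even rounds. The action $e_1$ has backlog at most $1/2$ and earns at least $T/4$. The learner earns at most its clipped sum.

(iii) Put $h=\lfloor W/2\rfloor$. Let $\sigma_t$ have period $W$, each period consisting of $h$ ones, then $h$ minus ones, then a zero if $W$ is odd. Both $e_1$ and $0$ lie in $\Theta_W$. Let $p_t=1/2$ for $t\le h$ and $p_t=p$ afterwards, where $p$ is uniform on $\{0,1\}$. The comparator can earn $h/4$ when $p=0$, and $0$ when $p=1$. Since $Y_h$ is independent of $p$, the learner's expected reward is $\mathbb E[pY_T]\le\mathbb E[Y_T]_+$.

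(iv) Let $g_t(\theta)=\frac12(T^{-1/2}-\sigma_t\langle e_t,\theta\rangle)$ with independent fair signs $\sigma_t$. The action $T^{-1/2}\sum_t\sigma_te_t$ is always feasible, while $\mathbb Eg_t(\theta_t)=\frac12T^{-1/2}$.

(v) Let $g_t\equiv-1$ and $f_t(\theta)=\sigma_t\langle e_1,\theta\rangle$ with independent fair signs. The learner's expected loss is zero. The comparator chooses the better of $\pm e_1$ on each of $P=1+\lfloor V/2\rfloor$ nearly equal segments. By Khintchine's inequality, it earns $\Omega(\sqrt{TP})$ in expectation. ∎

Part (ii) shows that the route taken in [1] cannot be extended to these comparators. An algorithm that competes with them must control the queue directly.

## 5 Algorithm

A primal-dual method charges work at a multiplier proportional to the backlog. A comparator with buffer $B$ can gain $B$ times the upward variation of this multiplier, so the multiplier should change rarely. However, freezing it over a long block makes it out of date.

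We resolve this by playing each block so that a regret bound holds for all multipliers at once. The multiplier can then be chosen when the block is over.

Given a center $w\in\mathcal S$, a reference multiplier $\bar\lambda\in[0,\Lambda]$, and the set $I$ of rounds played so far in the block, define
$$F_I(u,\lambda)=\sum_{s\in I}\langle a_s+\lambda b_s,\theta_s-u\rangle-\frac{\|u-w\|^2}{2\eta}-\frac{(\lambda-\bar\lambda)^2}{4\mu}. \tag{7}$$
The algorithm maximizes this function jointly in both variables.

> **Algorithm 1: One Run with Delayed Multipliers**
>
> **Input:** buffer $Q\ge16B+4$, multiplier bound $\Lambda>0$, integer block length $H\ge1$, center $w\in\mathcal S$.
>
> Set $\mu=\Lambda/Q$, $\ \eta=\big(4\mu H^2+(1+\Lambda)\sqrt\tau\big)^{-1}$, and $Z=0$.
>
> **While** $Z<Q/2$ and rounds remain:
>
> 1. Set $I=\emptyset$ and $\bar\lambda=\mu Z$.
> 2. In the next round $t$, find a maximizer $(u,\lambda)$ of $F_I$ over $\mathcal S\times[0,\Lambda]$. Play $\theta_t=u$ and add $t$ to $I$.
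> 3. Repeat Step 2 until $|I|=H$, or $\big|\sum_{s\in I}g_s(\theta_s)\big|\ge4B$, or no rounds remain.
> 4. Update $Z\leftarrow\big[Z+\sum_{s\in I}g_s(\theta_s)\big]_+$.
> 5. With the new $Z$, update $w\leftarrow\Pi_{\mathcal S}\big(w-\eta\sum_{s\in I}(a_s+\mu Zb_s)\big)$.

We call a run *complete* if it ends with $Z\ge Q/2$.

The proof of Lemma 2 shows that $F_I$ is jointly concave. For fixed $\lambda$, its maximizer in $u$ is a projection onto $\mathcal S$. Step 2 is therefore a concave maximization in one variable, and it needs only $O(n)$ stored numbers. The algorithm is deterministic, so its bounds also hold against adaptive adversaries.

### 5.1 Strictly Feasible Case

Under Slater's condition, set $\Lambda=32/\xi$ and $H=\lfloor\kappa\rfloor+1$. After each complete run, play $\theta^\circ$ until the true queue $Q_t$ is empty. Then start a new run from the last center.

**Theorem 2.** *For every $Q\ge16B+4$, this algorithm keeps $Q_t\le Q$ for all $t$, and*
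$$\mathcal R_d=O\Big(\frac1\xi\Big(\sqrt{T(1+V)}+\frac{(1+V)\kappa^2}{Q}+\kappa V+M\Big)\Big).$$

We first combine this theorem with the lower bounds.

**Corollary 1.** *Let $\xi=1/2$ and $B\ge1$.*

*(a) If $20B\le Q\le\kappa/200$, the minimax regret subject to $\max_tQ_t\le Q$ is*
$$\Theta\Big(\sqrt{T(1+V)}+\frac{B^{4/3}T^{2/3}(1+V)^{1/3}}{Q}+M\Big).$$
*If $M=0$ and $B\le\tau^{1/4}$, the same formula holds for every $Q\ge20B$.*

*(b) If $V=M=0$ and $B\le T/8$, the minimax regret subject to $Y_T\le0$ is $\Theta(\sqrt T+B^{2/3}T^{1/3})$.*

*Proof.* (a) The term $\kappa V$ in Theorem 2 is at most $(1+V)\kappa^2/Q$ when $Q\le\kappa$. It is at most $\sqrt{T(1+V)}$ when $B\le\tau^{1/4}$, since then $\kappa\le\sqrt\tau$. This gives the upper bounds.

Let $R^*$ be the minimax regret. Proposition 1(v) gives the first term of the lower bound. If $Q\le\kappa/200$, Theorem 1(a) gives the second term and also shows $R^*\ge Q$. Proposition 1(i) then gives $2R^*\ge\lfloor M\rfloor/2$. If $Q>\kappa/200$ and $\kappa\le\sqrt\tau$, the second term is at most $200$ times the first.

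(b) Use Theorem 2 with $Q=20\kappa$, but stop early and play $\theta^\circ$ in the last $\min\{T,\lceil Q/\xi\rceil\}$ rounds. The proof of Theorem 2 is unaffected by early stopping. The final rounds add $O(\kappa)$ regret and ensure $Y_T\le Q_T=0$. The lower bound follows from Theorem 1(b) and Proposition 1(v). ∎

The proof of Theorem 2 needs two lemmas. The first justifies the delayed choice of multiplier.

**Lemma 2.** *Let $I$ be a block of Algorithm 1, with center $w$ and reference multiplier $\bar\lambda$. For any $\lambda\in[0,\Lambda]$, put $w'=\Pi_{\mathcal S}\big(w-\eta\sum_{t\in I}(a_t+\lambda b_t)\big)$. Then, for every $u\in\mathcal S$,*
$$\sum_{t\in I}\langle a_t+\lambda b_t,\theta_t-u\rangle\le\frac{\|u-w\|^2-\|u-w'\|^2}{2\eta}+\frac{(\lambda-\bar\lambda)^2}{4\mu}+\eta(1+\Lambda)^2|I| .$$

*Proof.* Fix $t\in I$, and let $I'$ consist of the earlier rounds of the block. The function $F_{I'}$ is a quadratic polynomial. Its second-order part in a direction $(v,\delta)$ is
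$$-\delta\Big\langle\sum_{s\in I'}b_s,v\Big\rangle-\frac{\|v\|^2}{2\eta}-\frac{\delta^2}{4\mu}\le\Big(\mu H^2-\frac1{2\eta}\Big)\|v\|^2\le-\frac{\|v\|^2}{4\eta}.$$
Here we used $H|\delta|\|v\|\le\delta^2/(4\mu)+\mu H^2\|v\|^2$ and $4\eta\mu H^2\le1$.

At a maximizer over a convex set, the first-order term toward any feasible point is nonpositive. Thus, on $\mathcal S\times[0,\Lambda]$,
$$F_{I'}(u,\lambda)\le\max F_{I'}-\frac{\|u-\theta_t\|^2}{4\eta}.$$
Round $t$ adds at most $(1+\Lambda)\|u-\theta_t\|$ to the function, whatever $\lambda$ is. Hence the maximum grows by at most $\eta(1+\Lambda)^2$. Since $\max F_\emptyset=0$, we get $\max F_I\le\eta(1+\Lambda)^2|I|$.

For the given $\lambda$, the function $F_I(\cdot,\lambda)$ is $1/\eta$-strongly concave and is maximized over $\mathcal S$ at $w'$. Therefore
$$F_I(u,\lambda)\le\eta(1+\Lambda)^2|I|-\frac{\|u-w'\|^2}{2\eta}.$$
Substituting (7) proves the claim. ∎

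For the second lemma, define
$$A=3\sqrt{T(1+V)}+HV,\qquad \Gamma=M+\frac{8(1+V)H^2+B^2(1+T/H)}{Q}.$$

**Lemma 3.** *Consider runs of Algorithm 1 on disjoint time intervals, with the same $Q,\Lambda,H$. Suppose each run after the first starts from the final center of the preceding one. Let $J$ be the set of their rounds, and let $k$ be the number of complete runs.*

*(a) The sum of $g_t(\theta_t)$ over any interval contained in one run is at most $Q$.*

*(b) For every $z\in\mathcal C(V,B,M)$,*
$$\sum_{t\in J}\big(f_t(\theta_t)-f_t(z_t)\big)\le A+\Lambda(A+\Gamma)-\frac{k\Lambda Q}{8}.$$

*Proof.* (a) Let $t_0<t_1<\cdots$ be the block boundaries of a run. The stopping rule and $|g_t|\le1$ give
$$|Y_t-Y_{t_{j-1}}|\le4B+1\qquad\text{for }t_{j-1}\le t\le t_j .$$
For $i\le j$, the difference $Y_{t_{j-1}}-Y_{t_{i-1}}$ is at most the value of $Z$ before block $j$, which is below $Q/2$. Hence $Y_t-Y_r\le Q/2+8B+2\le Q$ whenever $t_0\le r\le t$ and $t$ is in the run.

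(b) Number the blocks of all the runs consecutively as $I_1,I_2,\dots$. Let $Z_j^-$ and $Z_j$ be the values of $Z$ before and after block $j$, and let $w_j$ be the center of that block. Put
$$\Delta_j=Z_j-Z_j^-,\qquad \lambda_j=\mu Z_j,\qquad y_j=\sum_{t\in I_j}g_t(\theta_t).$$
Since $Z_j\le Q/2+4B+1\le Q$, we have $\lambda_j\in[0,\Lambda]$. Either $Z_j=0$ or $\Delta_j=y_j$, so
$$\lambda_jy_j=\mu Z_j\Delta_j=\frac\mu2\big(Z_j^2-(Z_j^-)^2\big)+\frac\mu2\Delta_j^2. \tag{8}$$

Let $u_j$ be the value of $z_t$ in the first round of $I_j$. By convexity, for $t\in I_j$,
$$(f_t+\lambda_jg_t)(\theta_t)-(f_t+\lambda_jg_t)(z_t)\le\langle a_t+\lambda_jb_t,\theta_t-u_j\rangle+(1+\Lambda)\|z_t-u_j\|.$$
Apply Lemma 2 with $\lambda=\lambda_j$ and $u=u_j$. Its multiplier penalty is $\mu\Delta_j^2/4$, and $w'=w_{j+1}$. Together with (8), this gives
$$
\begin{aligned}
\sum_{t\in I_j}\big(f_t(\theta_t)-f_t(z_t)\big)+\frac\mu2\big(Z_j^2-(Z_j^-)^2\big)\le{}&\frac{\|u_j-w_j\|^2-\|u_j-w_{j+1}\|^2}{2\eta}+\eta(1+\Lambda)^2|I_j|\\
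&+(1+\Lambda)\sum_{t\in I_j}\|z_t-u_j\|+\lambda_j\sum_{t\in I_j}g_t(z_t)-\frac\mu4\Delta_j^2 .
\end{aligned}
$$

We now sum over $j$.

- The terms in $Z$ on the left telescope within each run, starting from zero. A complete run contributes at least $\mu Q^2/8=\Lambda Q/8$, and any other run contributes a nonnegative amount.
- Since $\mathcal S$ has diameter at most $2$, we have $\|u_{j+1}-w\|^2-\|u_j-w\|^2\le4\|u_{j+1}-u_j\|$ for $w\in\mathcal S$. The first terms on the right thus sum to at most $2(1+V)/\eta$.
- The distances $\|z_t-u_j\|$ sum to at most $HV$.

By the choice of $\eta$,
$$\frac{2(1+V)}{\eta}+\eta(1+\Lambda)^2T\le8\mu(1+V)H^2+3(1+\Lambda)\sqrt{T(1+V)}.$$
We have therefore shown that
$$\sum_{t\in J}\big(f_t(\theta_t)-f_t(z_t)\big)+\frac{k\Lambda Q}8\le(1+\Lambda)A+8\mu(1+V)H^2+\sum_j\Big(\lambda_j\sum_{t\in I_j}g_t(z_t)-\frac\mu4\Delta_j^2\Big). \tag{9}$$

It remains to bound the last sum. Put $c_j=\sum_{t\in I_j}(g_t(z_t)-o_t)$, and fix $x>0$. Within a run, the blocks with $\lambda_j>x$ form stretches of consecutive blocks. By (2), the sum of $c_j$ over each stretch is at most $B$. Since the run starts from $Z=0$, each maximal stretch begins with a block satisfying $\mu Z_j^-\le x<\mu Z_j$. Integrating over $x$ gives
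$$\sum_j\lambda_jc_j=\int_0^\infty\sum_{j:\lambda_j>x}c_j\,dx\le\mu B\sum_j[\Delta_j]_+ .$$
The last sum in (9) is thus at most
$$\Lambda M+\mu\sum_j\Big(B[\Delta_j]_+-\frac{\Delta_j^2}4\Big).$$

Each summand is at most $B^2$. It is nonpositive when $|y_j|\ge4B$, because then $\Delta_j\le0$ or $\Delta_j\ge4B$. Every other block has length $H$ or contains the final round, so there are at most $1+T/H$ of them. Substituting in (9) and using $\mu=\Lambda/Q$ proves (b). ∎

**Proof of Theorem 2:**

Every run starts with an empty true queue, and playing $\theta^\circ$ cannot increase the queue. Thus (1) and Lemma 3(a) give $Q_t\le Q$.

Emptying the queue takes at most $\lceil Q/\xi\rceil\le2Q/\xi$ rounds, each with regret at most $2$. The cost is at most $4Q/\xi=\Lambda Q/8$, which is paid for by the preceding complete run in Lemma 3(b). Hence $\mathcal R_d\le A+\Lambda(A+\Gamma)$.

Now use $\kappa<H\le\kappa+1$, $B\le\kappa$, $1+V\le T$ and $B^2T=(1+V)\kappa^3$. These give
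$$A\le4\sqrt{T(1+V)}+\kappa V,\qquad \Gamma\le M+\frac{18(1+V)(\kappa^2+1)}{Q}. \tag{10}$$
Since $(1+V)/Q\le\sqrt{T(1+V)}$, the theorem follows. ∎

### 5.2 General Case

Without a strictly feasible point, the learner may be unable to empty the queue. Instead, we spend the negative regret of a complete run on doubling the multiplier bound. Keep $H=\lfloor\kappa\rfloor+1$, and set
$$Q=128(A+M)+48\sqrt{(1+V)(\kappa^2+1)},\qquad \Lambda_i=2^i\cdot\frac{64A}{Q}.$$
Perform runs $i=0,1,\dots$ one after another, using $\Lambda_i$ in run $i$.

**Theorem 3.** *If $\mathcal C(V,B,M)$ is nonempty, this algorithm satisfies*
$$\mathcal R_d=O\big(\sqrt{T(1+V)}+\kappa V\big),\qquad \max_tQ_t=O\Big(\big(\sqrt{T(1+V)}+\kappa(1+V)+M\big)\log T\Big).$$

*Proof.* We have $Q\ge16B+4$, and (10) gives $A+\Gamma\le Q/64$. Fix a comparator and apply Lemma 3(b) to each run separately. Run $i$ has regret at most $A+2^iA\le2^{i+1}A$. If it is complete, the bound falls by $\Lambda_iQ/8=8\cdot2^iA$, to at most $-6\cdot2^iA$.

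Suppose there are $k$ complete runs. At most one further run follows them, so the total regret is at most
$$2^{k+1}A-6(2^k-1)A=(6-4\cdot2^k)A\le2A .$$
The total regret is also at least $-2T$. Hence $2^{k+1}\le3+T/A\le3+\sqrt T$. By (1) and Lemma 3(a),
$$Q_t\le(k+1)Q\le Q\log_2(3+\sqrt T).$$
The stated bounds now follow from (10). ∎

For $V=M=0$, the regret is at most $6\sqrt T$ and the backlog is $O((\sqrt T+B^{2/3}T^{1/3})\log T)$. Conversely, let $1\le B\le T/8$. Theorem 1(b) and Proposition 1(iv) show that every learner with regret $O(\sqrt T)$ has worst-case expected backlog $\Omega(\sqrt T+B^{2/3}T^{1/3})$, even at the final round. Only the logarithm can be improved.

## 6 Extension to Window Comparators

Every point of $\Theta_W$ has backlog at most $W$, so the preceding results apply with $B=W$. Windows have more structure, however, and the algorithm can exploit it.

**Theorem 4.** *Let $1\le W\le T$.*

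*(a) Under Slater's condition, an algorithm achieves $\mathcal R_W=O((\sqrt T+W)/\xi)$, with $\max_tQ_t\le20W$ and $Y_T\le0$.*

*(b) Assuming only that $\Theta_W$ is nonempty, an algorithm achieves $\mathcal R_W\le6\sqrt T$ and $\max_tQ_t=O((\sqrt T+W)\log T)$.*

*(c) Every learner has $\mathbb E\mathcal R_W+\mathbb E[Y_T]_+=\Omega(\sqrt T+W)$ on some instance with $\xi=1/2$.*

*Proof.* Use Algorithm 1 with $V=M=0$ and $B=H=W$. The threshold $4B$ is never reached within a block. Every block therefore has length $W$, except possibly the one containing the final round.

For a comparator in $\Theta_W$, each full block contributes a nonpositive term to the last sum in (9). The final block contributes at most $\Lambda W$. Thus Lemma 3 holds against $\Theta_W$ with
$$A=3\sqrt T,\qquad \Gamma=W+8W^2/Q .$$

For (a), take $Q=20W$ and follow the proof of Theorem 2. Empty the queue at the end as in Corollary 1(b), at an extra cost of $O(W/\xi)$.

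For (b), take $Q=128(A+W)$. Then $A+\Gamma\le Q/64$, and the proof of Theorem 3 applies unchanged.

Part (c) follows from Proposition 1(iii) and from Proposition 1(v) with $V=0$. ∎

## 7 Relation with Previous Results

**The bounds of the thesis.** Theorem 5.3 of [1] gives regret $O(\sqrt{T(1+V+M)})$ and, by Cauchy–Schwarz, backlog $O(T^{3/4}(1+V+M)^{1/4})$. At $B=0$, Theorem 3 gives regret $O(\sqrt{T(1+V)})$ and backlog $O((\sqrt{T(1+V)}+M)\log T)$. Exponential penalties already give improvements of this kind [6, 7], and we claim no novelty for that case.

The new point is that both bounds remain unchanged for all $B\le\tau^{1/4}$, even though the comparator may then be infeasible in a constant fraction of rounds. For fixed comparators, Theorem 1(b) shows that the exponent $1/4$ cannot be increased.

**The usual cost–backlog trade-off.** Take $V=M=0$, $B\ge1$ and a constant Slater margin. The short block length $H=\lceil B\rceil$ in Lemma 3 gives regret $O(\sqrt T+BT/Q)$, which has the familiar drift-plus-penalty form. For $B=1$, that bound is linear at constant buffer and needs a buffer of order $\sqrt T$ to reach regret $O(\sqrt T)$. Corollary 1 replaces these by regret $\Theta(T^{2/3})$ and buffer $\Theta(T^{1/6})$.

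**Window comparators.** Balancing the two bounds of [10] gives $O(W^{1/3}T^{2/3})$. Holding the action fixed for $W$ rounds and applying [5] or [6] to the block sums improves this to $\sqrt{WT}$, up to a logarithm. Theorem 4 shows that the dependence on $W$ is additive. In particular, under Slater's condition, windows as long as $\sqrt T$ cost only a constant factor more than feasibility in every round.

## 8 Conclusion

We determined the trade-off between regret and buffer size against comparators that themselves use a queue. It shows that the three constraint types in [1] differ polynomially in difficulty. The lower bound comes from a comparator that stores future price changes in its coordinates. The upper bound comes from choosing each block's multiplier after the block is played.

Several questions remain open. The lower bound uses dimension of order $(\tau/B)^{2/3}$, and we have not determined the trade-off in fixed dimension. We have not optimized the dependence on the Slater margin or the logarithm in Theorem 3. Finally, for moving comparators with $B>\tau^{1/4}$ and $Q>\kappa$, we do not know whether the term $\kappa V$ in Theorem 2 can be removed.
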